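# The price of the indirect approach to continuous-time system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The indirect approach fits a discrete-time model and converts it to continuous time. If the relative degree $r$ is enforced optimally in the conversion, the estimate is known to be asymptotically efficient at each fixed system. We show that no conversion rule makes this efficiency uniform when $r\ge2$. The setting is an output-error experiment with $N$ samples, Gaussian noise, a flat-spectrum periodic input, and a globally optimal discrete-time fit with no stability margin. On a fixed class of systems with fast lags, all of known order and relative degree, direct least squares has mean square output error $O(1/N)$. The best function of the discrete-time estimate and its cost has worst-case error of order $(\log\log N)/N$ if $r=2$, and $(\log N)/N$ if $r\ge3$. For $r=2$ and for odd $r$ we also find the exact local minimax constant.

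## I. Introduction

A continuous-time (CT) model can be fitted to sampled data directly, or it can be computed from a discrete-time (DT) model obtained by the prediction error method (PEM). Whether the second route loses accuracy has often been examined by simulation [3], [4].

One apparent loss is that the converted model usually has relative degree one. González, Rojas and Welsh [1] repaired this by a weighted projection based on indirect PEM [2], and proved that the result is asymptotically efficient. Efficiency has since been proved for the direct SRIVC method [5], and related results hold for model reduction [6]. At a fixed system, first-order theory therefore leaves nothing to improve.

The natural next step is a guarantee that holds uniformly over a class of systems. Non-asymptotic bounds for PEM are available after a problem-dependent burn-in time [7]. Lower bounds such as [8], [9] place no restriction on how the data are used, so they do not separate the two approaches.

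In this paper we prove such a separation, for every order $n$ and every relative degree $2\le r\le n$. The systems consist of dominant dynamics in series with fast lags. In the experiment of Section II, direct least squares has uniformly bounded normalised error. Every rule that sees only the DT estimate and its cost loses a factor of order $\log\log N$ for $r=2$ and $\log N$ for $r\ge3$, and these orders are attained.

The reason is that the DT fit spends its spare poles on noise rather than on the lags. The divergence of likelihood ratios in redundant models is classical: see Hannan [10] for ARMA models, Hartigan [11] for mixtures, and Fukumizu [12] for a $\log N$ bound with two redundant units. Those results leave open whether an overfitted estimate can be repaired afterwards. Our main step, which to our knowledge is new, shows that here it cannot. The laws of the DT estimate under two easily distinguishable systems merge in total variation.

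Section II states the problem and Section III studies the DT fit. Section IV proves the loss of information. Section V derives the risk bounds, and Section VI concludes.

## II. Problem formulation

Take the sampling period as the unit of time. Fix $2\le r\le n$ and $0<\Omega<\pi$. Let $\mathcal G$ be the set of real transfer functions with $n$ poles, all in $\{\operatorname{Re}s<0,\ |\operatorname{Im}s|\le\Omega\}$, and with numerator degree at most $n-r$.

The input is $N$-periodic, is applied through a zero-order hold, and has a flat spectrum and unit power. That is, its circulant matrix $U$ satisfies $U^\top U=NI$. Examples are a flat multisine and a maximum-length binary sequence with suitable levels. One period of the steady-state output is measured in white Gaussian noise of fixed variance $\sigma^2>0$.

Let $g_k(G)$, $k\ge0$, be the increment of the step response of $G$ over $[k,k+1]$. Multiplying the data by $U^\top/(\sigma\sqrt N)$ gives the equivalent observation
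$$Y=x(G)+Z,\qquad x_k(G)=K\sum_{j\ge0}g_{k+jN}(G),\quad 0\le k<N,$$
where $K=\sqrt N/\sigma$ and $Z\sim\mathcal N(0,I_N)$. The loss of an estimate $x$ is $\|x-x(G)\|^2$. This equals $\sigma^{-2}\sum_k(\hat y_k-y_k)^2$, with $y$ the noise-free output, and is the error underlying the fit measure in [1].

Put
$$d=\begin{cases}r-1,& r=2\text{ or }r\text{ odd},\\ r-2,&\text{otherwise},\end{cases}\qquad \ell=\begin{cases}\log\log N,&r=2,\\ \log N,&r\ge3,\end{cases}$$
and let $m=n-d$ and $q=\lceil d/2\rceil$. Thus $d$ is either $1$ or even.

Fix any real coprime $G_*=B_*/A_*$ with $\deg B_*=n-r$ and $A_*$ monic of degree $m$. We require the roots of $A_*$ to be simple, with $\operatorname{Re}s<0$ and $|\operatorname{Im}s|<\Omega$. Let $\mathcal C(\varepsilon)$ be the class of systems
$$G=\frac{B}{AF},\qquad F(s)=\prod_{i=1}^d(1+\tau_is),\qquad 0<\tau_i\le\varepsilon,$$
where $A$ (monic) and $B$ have the degrees of $A_*$ and $B_*$, and coefficients within $\varepsilon$ of theirs. For small $\varepsilon$, each member lies in $\mathcal G$ and has order exactly $n$ and relative degree exactly $r$. It thus meets the order and sampling assumptions of [1].

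Throughout, $N$ is large. The positive constants $c,C$ depend only on $n,\Omega,\sigma$ and $G_*$. "With high probability" means with probability tending to one.

## III. The indirect approach and its spare poles

Let $\mathcal M_j\subset\mathbb R^N$ be the set of sequences that obey a real monic recurrence of order $j$ with roots in the closed unit disc. Then $\mathcal M_n$ is the closure of the set of responses of stable, strictly proper DT models of order $n$. The DT PEM estimate is
$$\hat x=\arg\min_{x\in\mathcal M_n}\|Y-x\|,$$
which is almost surely unique. Its poles $\hat\Lambda$ are the roots of its shortest recurrence, padded with zeros to length $n$.

An **indirect estimator** is any measurable, possibly randomised, $\mathbb R^N$-valued function of
$$\big(\hat x,\ \|Y-\hat x\|\big). \tag{1}$$
It may depend on the input and on $n,r,\sigma,G_*,\varepsilon$. The DT parameters and their usual Gauss–Newton covariance estimate are functions of (1). Hence the estimator of [1] is included, however it is completed when the conversion fails. Define
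$$\mathcal R_N(\varepsilon)=\inf_{\check x\text{ indirect}}\ \sup_{G\in\mathcal C(\varepsilon)}\mathrm E\|\check x-x(G)\|^2 .$$

### A. Correlation with the noise

For a tuple $\Lambda$ of points in the closed disc, let $V_\Lambda\subset\mathbb C^N$ be the solution space of the recurrence with these roots. Let $P_\Lambda$ be the orthogonal projection onto it. Commas in subscripts denote concatenation. Put
$$E(\lambda)=(\lambda^k)_{0\le k<N},\qquad \delta(\lambda)=1-|\lambda|+\frac1N,\qquad \rho(\lambda,\nu)=\min\Big\{1,\frac{|\lambda-\nu|}{\delta(\lambda)}\Big\}.$$
A *cell* is a subset of the closed disc of the form $\{|\lambda-\nu|\le\delta(\nu)/2\}$, with $|\nu|\le1$. A *box* is a product of cells. The Gaussian inequalities used below can be found in [15].

**Lemma 3.1.** If a family of tuples of a given length at most $4n$ is covered by $M$ boxes, then for $t\ge0$,
$$\mathrm P\Big(\sup_\Lambda\|P_\Lambda Z\|>\sqrt{2\log M}+C+t\Big)\le e^{-t^2/2}.$$

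*Proof.* Consider one box, with centre $(\nu_i)$, and let $J$ be the lower shift matrix. The space $V_\Lambda$ consists of the truncated Taylor series of $p(z)/\prod(1-\lambda_iz)$ with $\deg p<|\Lambda|$. Hence
$$T_\Lambda=\prod_i(I-\nu_iJ)(I-\lambda_iJ)^{-1}$$
maps $V_{(\nu_i)}$ onto $V_\Lambda$. Since $\|(I-\lambda J)^{-1}\|\le2/\delta(\lambda)$, both $T_\Lambda$ and its inverse have norm at most $C$ on the box. Moreover, $T_\Lambda$ is $C$-Lipschitz in the variables $\lambda_i/\delta(\nu_i)$.

The union of the unit balls of the $V_\Lambda$ therefore has $\eta$-covering number at most $(C/\eta)^C$. By Dudley's inequality, the supremum over the box has mean at most $C$. It is a 1-Lipschitz function of $Z$, so Gaussian concentration and a union bound finish the proof. ∎

We shall use the following counts, obtained by splitting the disc into dyadic annuli.

- The set $\{\delta\ge t\}$ is covered by $O(1/t)$ cells, and so the whole disc by $O(N)$.
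- The points of $\{\delta\ge t\}$ within $\delta(\lambda)/10$ of the real axis need only $O(\log(2/t))$ cells.

In both covers we may assign to each $\lambda$ a cell that contains every point of the disc within $\delta(\lambda)/10$ of $\lambda$. In particular, Lemma 3.1 applies with $\log M\le C\log N$ to
$$W=\sup_{|\Lambda|=2n}\|P_\Lambda Z\|.$$

### B. The gain from fitting noise

Let $\Lambda_*$ be the sampled poles of $G_*$. Let $10\kappa$ be the least distance between any two of the following: the individual points of $\Lambda_*$, the origin, and the unit circle. Put $R=\log N$ and $\delta_0=R^{-8}$.

- A point $\lambda$ is *marginal* if $\delta(\lambda)\le\delta_0$.
- A tuple is *separated* if $\rho(\lambda_i,\lambda_j)\ge\kappa$ for all $i\ne j$.
- An $n$-tuple is *admissible* if it is closed under conjugation and has a point within $\kappa$ of each point of $\Lambda_*$. It then has at most $d$ marginal points.
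- An admissible tuple is *saturated* if it is separated and has $d$ marginal points.

**Lemma 3.2.** Let $\Lambda'$ be a deterministic tuple of length at most $3n$. The following hold with high probability.

(i) $\|P_{\Lambda,\Lambda'}Z\|^2\le(2q+o(1))\ell$ for all admissible $\Lambda$. For those that are not saturated, the bound is $(2q-2+o(1))\ell$.

(ii) There are $\xi\in\mathcal M_d$ and $\xi'\in\mathcal M_{d-1}$ with $\|\xi\|_\infty=o(\sqrt\ell)$ and
$$2\langle Z,\xi\rangle-\|\xi\|^2\ge(2q-o(1))\ell,\qquad 2\langle Z,\xi'\rangle-\|\xi'\|^2\ge(2q-2-o(1))\ell .$$

*Proof.* (i) By Lemma 3.1, it suffices to use $e^{q\ell+o(\ell)}$ and $e^{(q-1)\ell+o(\ell)}$ boxes respectively. The $m$ points near $\Lambda_*$ need $O(1)$ cells.

Let $d=1$. The remaining point is real, or is the conjugate of a point near $\Lambda_*$. It needs $O(\log N)$ cells. If the tuple is not saturated, this point is not marginal and needs only $O(\log\log N)$ cells.

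Let $d=2q$. A nonreal marginal conjugate pair needs $O(N)$ choices of cells, and every other point needs $O(R^8)$. This proves both counts, except for tuples that have $q$ marginal pairs and are not separated. In such a tuple, two marginal points satisfy $|\lambda-\lambda'|<\delta(\lambda)/10$. If they belong to one pair, that pair needs $O(\log N)$ choices. Otherwise one choice serves two pairs. Either way $N^{q-1}R^{C}$ boxes suffice.

(ii) Let $d=2q$. The squared norms of the projections of $Z$ onto the real Fourier planes are independent $\chi^2_2$ variables. The $q$ largest are each $(2+o_P(1))\log N$. Take $\xi$ and $\xi'$ to be the projections onto the best $q$ and the best $q-1$ planes.

For $d=1$, take $\xi'=0$. Let $u_j$ be the unit vector along $E(1-\ell^{-j})$, for $1\le j\le\log N/(2\log\ell)$. There are $e^{\ell-o(\ell)}$ of these. Their mutual inner products and their sup norms are $O(\ell^{-1/2})$. Slepian's comparison with equicorrelated variables and a union bound give $\max_j\langle Z,u_j\rangle=(1+o_P(1))\sqrt{2\ell}$. Take $\xi$ to be the projection of $Z$ onto the maximiser. ∎

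## IV. Loss of information in the discrete-time estimate

We first give a general condition under which a least-squares fit forgets a direction of the mean. We then verify it for DT PEM.

### A. Moving the data without moving the estimate

The following proof uses the Jacobian of the gradient of a convex function, as do mass-transport proofs of Gaussian inequalities [14].

**Lemma 4.1.** Let $S\subset\mathbb R^N$ be nonempty and compact, and let $\Pi$ be a Borel nearest-point map onto $S$. Suppose that $\|x-\mu\|\le R$ on $S$, that $\mathrm E\sup_S|\langle Z,x-\mu\rangle|\le CR^2$, and that $\|v\|\le1$. Suppose also that $w:S\to\mathbb R^N$ satisfies, with $\theta=CR^{-4}$ and for all $x,x'\in S$,
$$\|w(x)-v\|\le\theta,\qquad \|w(x)-w(x')\|\le\theta\|x-x'\|,\qquad |\langle w(x),x'-x\rangle|\le\theta\|x'-x\|^2. \tag{2}$$
Then the laws of $(\Pi(Y),\|Y-\Pi(Y)\|)$ under $Y=\mu+av+Z$, $|a|\le R$, are within $o(1)$ of each other in total variation.

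*Proof.* Let $\eta_0=3R\theta$, $X=\mu+Z/(1-\eta_0)$ and $x=\Pi(X)$. For $0\le u\le N^{-3/4}$, put $1-\eta=e^{-u}(1-\eta_0)$ and $b=e^{-u}a$. Define
$$T(X)=x+(1-\eta)(X-x)+b\,w(x).$$
Note that $2|b|\theta<\eta\le CR^{-3}$.

*The estimate is preserved.* For $x'\in S\setminus\{x\}$ we have $2\langle X-x,x'-x\rangle\le\|x'-x\|^2$. By (2),
$$2\langle T(X)-x,x'-x\rangle\le(1-\eta+2|b|\theta)\|x'-x\|^2<\|x'-x\|^2 .$$
So $x$ is the unique nearest point to $T(X)$. In particular, $T(X)$ determines $x$ and then $X$, so $T$ is injective.

*The Jacobian.* The point $\Pi(y)$ is a subgradient of the convex function $\max_{x\in S}(\langle y,x\rangle-\|x\|^2/2)$. By Alexandrov's theorem [16], $\Pi$ is differentiable almost everywhere, with symmetric derivative $D\succeq0$. At those points $w\circ\Pi$ is pointwise Lipschitz. By Stepanov's theorem [17], it too is differentiable almost everywhere. By (2), its derivative is $HD$ for some $H$ with $\|H\|\le\theta$. Thus
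$$|\det T'|=(1-\eta)^N\left|\det\Big(I+\frac{D^{1/2}(\eta I+bH)D^{1/2}}{1-\eta}\Big)\right|\ge(1-\eta)^N,$$
because the matrix added to $I$ has a positive semidefinite symmetric part.

*The law of $T(X)$.* We have
$$T(X)=\mu+bv+e^{-u}Z+\zeta,\qquad \zeta=\eta(x-\mu)+b(w(x)-v).$$
Let $\mathrm Q=\mathcal N(\mu+bv,e^{-2u}I)$ and $\Delta=e^u\langle Z,\zeta\rangle+e^{2u}\|\zeta\|^2/2$. For an injective, almost everywhere differentiable map and $f\ge0$, the area formula [17] gives $\int f\ge\int(f\circ T)|\det T'|$. Hence, for every Borel set $\mathcal B$,
$$\mathrm Q(\mathcal B)\ge\mathrm E\big[1_{\mathcal B}(T(X))e^{-\Delta}\big]\ge\mathrm P(T(X)\in\mathcal B)-\mathrm E|\Delta| .$$
The Sudakov–Fernique inequality and (2) give $\mathrm E\sup_S|\langle Z,w(x)-v\rangle|\le C\theta R^2$. Therefore $\mathrm E|\Delta|\le C/R$. Also, $\mathrm Q$ is within $Cu(\sqrt N+R)$ of $\mathcal N(\mu+av,I)$ in total variation. So the law of $T(X)$ is within $o(1)$ of $\mathcal N(\mu+av,I)$, uniformly in $a$ and $u$.

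*The cost.* Now draw $u$ uniformly from $[0,N^{-3/4}]$, independently of $X$. The statistic computed from $T(X)$ is $(x,e^{-u}r_a)$, where
$$r_a=\|Z-(1-\eta_0)(x-\mu)+aw(x)\|.$$
Here $r_a^2=N(1+o_P(1))$ and $r_a^2-r_{a'}^2=O_P(R^2)$. Given $X$, the laws of $\log r_a-u$ and $\log r_{a'}-u$ are at distance at most
$$\min\{1,N^{3/4}|\log(r_a/r_{a'})|\}=o_P(1).$$
Averaging over $X$ completes the proof. ∎

### B. Normal vectors to the model set

Let $b_\nu(z)=(z-\nu)/(1-\bar\nu z)$. In $H_2$ approximation, the normal directions at a model are the functions with double zeros at its poles, up to reflection [13]. We need a version of finite length.

Identify a polynomial of degree less than $N$ with its coefficient vector, and extend $\langle\cdot,\cdot\rangle$ bilinearly. Then $\langle p,E(\lambda)\rangle=p(\lambda)$. With $L=\lfloor(N-1)/(2n)\rfloor$, define
$$f_\nu(z)=(z-\nu)\sum_{j=0}^{L-1}\Big(1-\frac jL\Big)(\bar\nu z)^j=b_\nu(z)\Big(1-\frac1L\sum_{j=1}^L(\bar\nu z)^j\Big).$$
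On the closed disc, $|f_\nu|\le2$.

**Lemma 4.2.** For $\lambda,\nu$ in the closed disc:

(i) $c\rho(\lambda,\nu)\le|f_\nu(\lambda)|\le C\rho(\lambda,\nu)$.

(ii) $\|f_\lambda+\lambda\|\le C\delta(\lambda)^{1/2}$. If $\rho(\lambda,\nu)\le1/2$, then $\|f_\lambda-f_\nu\|\le C\delta(\lambda)^{1/2}\rho(\lambda,\nu)$.

(iii) Let $x=\sum_jc_jE(\lambda_j)$ have at most $n$ poles, forming a separated tuple, and put $\alpha_j=|c_j|\delta(\lambda_j)^{-1/2}$. For every $n$-tuple $\Lambda'$ and every $x'\in V_{\Lambda'}$,
$$\alpha_j\prod_i\rho(\lambda_j,\lambda_i')\le C\|x-x'\|. \tag{3}$$
If $\Lambda'$ is separated too, the product may be replaced by the minimum.

*Proof.* (i) The upper bound follows from $|f_\nu|\le2$ and $\sum_{j<L}|\lambda|^j\le2/\delta(\lambda)$. For the lower bound, put $\omega=\bar\nu\lambda$ and $\Phi=\sum_{j<L}(1-j/L)\omega^j$. There are three cases.

- If $|1-\omega|\le1/(2L)$, then $\operatorname{Re}\Phi\ge L/4$.
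- If $|1-\omega|\ge4/L$, then $|(1-\omega)\Phi|=|1-L^{-1}\sum_{j=1}^L\omega^j|\ge1/2$.
- Otherwise $|1-\omega^j|\ge j/(4L)$ for $j\le L/8$. Since $\operatorname{Re}(1-\omega^j)\ge|1-\omega^j|^2/2$ for all $j$, we get $\operatorname{Re}[(1-\omega)\Phi]\ge c$.

Thus $|\Phi|\ge c/(|1-\omega|+1/L)$. Now use $|1-\omega|\le2\delta(\lambda)+|\lambda-\nu|$.

(ii) The constant coefficient of $f_\lambda$ is $-\lambda$. For $1\le j\le L$, its $j$th coefficient is
$$\bar\lambda^{j-1}\big[1/L+(1-|\lambda|^2)(1-j/L)\big].$$
Summing squares gives the first bound. The same computation shows that the derivatives in $\operatorname{Re}\lambda$ and $\operatorname{Im}\lambda$ have norm at most $C\delta(\lambda)^{-1/2}$, which gives the second.

(iii) Let $p_0(z)=\sum_{k<L}(\bar\lambda_jz)^k$, so that $p_0(\lambda_j)=\|p_0\|^2\asymp1/\delta(\lambda_j)$. The polynomial
$$p=p_0\prod_if_{\lambda_i'}\prod_{i\ne j}f_{\lambda_i}$$
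has degree less than $N$, annihilates $x'$, and satisfies $\|p\|\le C\|p_0\|$. Hence $|c_jp(\lambda_j)|\le C\|p_0\|\|x-x'\|$, and (i) gives (3). If $\Lambda'$ is separated, at most one factor in (3) is below $\kappa/4$. ∎

### C. The forgotten direction

Let $G_N\to G_*$, coefficientwise, be strictly proper systems of order $m$ with sampled poles $\Lambda_0=(\lambda_j^0)$. Put $\mu=x(G_N)$ and $\Theta=\prod_jb_{\lambda_j^0}$. Let $v$ consist of the first $N$ Taylor coefficients of $\Theta^2$. Then
$$\|v\|\le1,\qquad\|v\|\to1,\qquad\|v\|_1\le C,\qquad v\in V_{\Lambda_0,\Lambda_0,0}.$$

**Proposition 4.3.** Fix $0<\beta<1$. The laws of the statistic (1) under $Y=\mu+av+Z$, $|a|\le\beta\sqrt{2\ell}$, are within $o(1)$ of each other in total variation.

*Proof.* All statements about $\hat x$ below hold with high probability, uniformly in $a$. Put
$$\Gamma(x)=\|Y-\mu\|^2-\|Y-x\|^2=2\langle av+Z,x-\mu\rangle-\|x-\mu\|^2.$$

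*Step 1: the poles of $\hat x$.* Since $\Gamma(\hat x)\ge0$, we have $\|\hat x-\mu\|\le2(|a|+W)\le C\sqrt R$. The amplitudes $\alpha_j$ of $\mu$ are of order $K$. By (3), $\hat x$ has a pole within $\delta_0$ of each $\lambda_j^0$. So $\hat\Lambda$ is admissible, and Lemma 3.2(i) improves the bound to $\|\hat x-\mu\|\le C\sqrt\ell$.

By Lemma 3.2(ii),
$$\Gamma(\hat x)\ge\Gamma(\mu+\xi)\ge(2q-o(1))\ell. \tag{4}$$
If $\Lambda$ is admissible but not saturated, every real $x\in V_\Lambda$ satisfies
$$\begin{aligned}\Gamma(x)&\le\|P_{\Lambda,\Lambda_0,\Lambda_0,0}(av+Z)\|^2\\&=a^2\|v\|^2+2a\langle v,Z\rangle+\|P_{\Lambda,\Lambda_0,\Lambda_0,0}Z\|^2\le(2q-2+2\beta^2+o(1))\ell .\end{aligned}\tag{5}$$
Hence $\hat\Lambda$ is saturated.

*Step 2: the amplitudes of $\hat x$.* Suppose a marginal term has $\alpha_j<1$. Delete it and its conjugate, and replace their poles by zeros. This moves $\hat x$ by $O(1)$ within $V_{\hat\Lambda}$, so it changes $\Gamma$ by $O(\sqrt\ell)$. The new tuple is not saturated, which contradicts (4) and (5).

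Deleting instead the term near $\lambda_j^0$ leaves a vector at distance at least $cK$ from $\mu$, by (3). So that term has $\alpha_j\ge cK$.

We conclude that $\hat x\in S$, where $S$ is the set of real vectors $x=\sum_{j=1}^nc_jE(\lambda_j)$ with separated, conjugation-closed poles, $\|x-\mu\|\le R$, and
$$|\lambda_j-\lambda_j^0|\le\delta_0,\ \ \alpha_j\ge1/\delta_0\quad(j\le m),\qquad\delta(\lambda_j)\le\delta_0,\ \ \alpha_j\ge1\quad(j>m).$$
This is a compact subset of $\mathcal M_n$ that does not depend on $a$. Thus $\hat x=\Pi(Y)$ with high probability. Also $\mathrm E\sup_S|\langle Z,x-\mu\rangle|\le R\,\mathrm EW\le CR^2$.

*Step 3: verification of (2).* Define the real polynomial $w(x)=\prod_{j=1}^nf_{\lambda_j}^2$, which has degree less than $N$. On $S$,
$$\delta(\lambda_j)^{1/2}/\alpha_j\le CR^{-4}\quad\text{for all }j. \tag{6}$$

For $j\le m$ we have $\|f_{\lambda_j}-b_{\lambda_j^0}\|\le C\delta_0+L^{-1/2}$. For $j>m$ we have $\|f_{\lambda_j}+\lambda_j\|\le CR^{-4}$. Conjugate symmetry gives $\prod_{j>m}\lambda_j^2=1-O(\delta_0)$. All factors are bounded on the circle, so telescoping gives $\|w(x)-v\|\le CR^{-4}$.

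This also gives the Lipschitz bound when $\|x-x'\|$ exceeds a small constant. Below that constant, (3) and separation match the poles of $x$ and $x'$ bijectively, with $\rho(\lambda_j,\lambda_j')\le C\|x-x'\|/\alpha_j$. Lemma 4.2(ii), telescoping and (6) then give the Lipschitz bound.

Finally, $\langle w(x),x\rangle=0$. By Lemma 4.2(i), and (3) with $x$ and $x'$ exchanged,
$$|\langle w(x),x'\rangle|\le C\sum_j\alpha_j'\,\delta(\lambda_j')^{1/2}\min_i\rho(\lambda_j',\lambda_i)^2\le CR^{-4}\|x-x'\|^2 .$$
Lemma 4.1 now applies. ∎

## V. Direct and indirect risks

### A. The lower bound

We first describe how the lags appear in the samples. For $G=B/(AF)$, let $G^s$ be the sum of the principal parts of $G$ at the roots of $A$. Write
$$G^s=\sum_{j\ge1}h_js^{-j},\qquad F=\sum_{j=0}^dF_js^j,\qquad c_G=G(0)-G^s(0).$$
If $Q$ is the polynomial part of $G^sF$, then $G=G^s-Q/F$ and $B/A=G^sF-Q$. These formulas also construct $G$ from any given $G^s$ and $F$. They yield
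$$c_G=-\sum_{j=1}^dh_jF_j,\qquad\lim_{s\to\infty}\frac{sB(s)}{A(s)}=\sum_{j=0}^dh_{j+1}F_j. \tag{7}$$

Move the inversion contour for the step response to $\operatorname{Re}s=-1/(2\tau_{\max})$. On this line $|F|\ge2^{-d}$ and $|G(s)/s|\le C|s|^{-2}$. For $G\in\mathcal C(\varepsilon)$ with $\varepsilon$ small, this gives
$$\|x(G)-x(G^s)-Kc_GE(0)\|\le CKe^{-1/(2\tau_{\max})}. \tag{8}$$

**Theorem 5.1.** In the setting of Section II, for every sufficiently small fixed $\varepsilon>0$,
$$\liminf_{N\to\infty}\frac{\mathcal R_N(\varepsilon)}{\ell}\ge\begin{cases}1/2,&r=2\text{ or }r\text{ odd},\\1/32,&\text{otherwise}.\end{cases}$$
In the first case, the bound also holds with $\varepsilon=N^{-1/3}$.

*Proof.* Parametrise the strictly proper systems of order $m$ near $G_*$ by their coefficients $\phi\in\mathbb R^{2m}$. Their sampled poles and residues are local coordinates. So $\phi\mapsto g(\phi)$ is a smooth immersion into the summable sequences. The range of its derivative consists of the real combinations of $(\lambda_j^k)_k$ and $(k\lambda_j^k)_k$. This range is the orthogonal complement of $\Theta^2H_2$.

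Put $\gamma=\Theta(0)^2>0$. The function $\Theta^2-1/\gamma$ is orthogonal to $\Theta^2H_2$, so it equals $g'(\phi)\psi$ for a bounded vector $\psi$. Let $\phi$ be the coefficients of $G_N$ in Section IV-C, and put $a_N=\beta\sqrt{2\ell}$. Suppose that $|a|\le a_N$ and that $G$ satisfies
$$G^s\text{ has coefficients }\phi+a\psi/K,\qquad c_G=\frac a{\gamma K},\qquad\tau_{\max}\le N^{-1/5}. \tag{9}$$
Then Taylor's formula and (8) give $x(G)=\mu+av+o(1)$. We now solve (9) within the class, for two distant values of $a$. Stars denote values at $G_*$.

*Case $d=r-1$.* Here $h_1^*\ne0$, and $\deg B\le n-r$ holds automatically. Take $G_N=G_*$ and all $\tau_i=\tau$. By (7), $c_G=-dh_1\tau+O(\tau^2)$. Let $\varsigma=-\operatorname{sign}h_1^*$. For both $a=\varsigma$ and $a=\varsigma a_N$, the intermediate value theorem solves (9) with $0<\tau\le C\sqrt{\ell/N}$. Both systems lie in $\mathcal C(N^{-1/3})$.

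*Case $d=r-2$.* Here $h_1^*=0\ne h_2^*$. Let $t_N=(a_N/(\gamma_*K|h_2^*|))^{1/2}$, and choose $G_N\to G_*$ with $h_1=-h_2^*t_N$. The perturbation in (9) changes $h_1$ by $O(t_N^2)$.

Take $\tau_i=\tau p_i$, with fixed positive weights $p_i$ summing to one, and put $\chi=\sum_{i<j}p_ip_j>0$. By (7), the condition $\deg B\le n-r$ reads $h_1+h_2\tau+O(\tau^2)=0$. The implicit function theorem gives a solution $\tau=t_N(1+o(1))$ that is continuous in $a$. For this solution, uniformly in $|a|\le a_N$,
$$\gamma Kc_G=\operatorname{sign}(h_2^*)(1-\chi+o(1))a_N .$$
The map $a\mapsto\gamma Kc_G$ thus has a fixed point in $[-a_N,a_N]$, which solves (9). Equal weights give $\chi\ge1/4$, while other weights give an arbitrarily small $\chi_0>0$. The two resulting systems lie in $\mathcal C(\varepsilon)$, and their values of $a$ differ by at least $(1/4-\chi_0-o(1))a_N$.

In either case, Proposition 4.3 shows that the two laws of (1) are at total variation distance $o(1)$. For the two mean vectors $x_1,x_2$ and any $x$,
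$$\|x-x_1\|^2+\|x-x_2\|^2\ge\tfrac12\|x_1-x_2\|^2.$$
Integrating against the common part of the two laws shows that one of the two risks is at least $(1-o(1))\|x_1-x_2\|^2/4$. Let $\beta\to1$ and $\chi_0\to0$. ∎

### B. Direct least squares

The direct estimator is any measurable $\tilde G\in\mathcal G$ that minimises $\|Y-x(G)\|^2$ over all of $\mathcal G$ to within $1$. It knows neither $G_*$ nor a stability margin. The next lemma shows that the relative degree supplies such a margin.

**Lemma 5.2.** There are $\varepsilon_1>0$ and $\rho_1<1$ such that, for large $N$, every $G\in\mathcal G$ with $\|x(G)-x(G_*)\|\le\varepsilon_1K$ has all its sampled poles in $|z|\le\rho_1$.

*Proof.* Otherwise there are $N_i\to\infty$ and $G_i\in\mathcal G$ with $\|x(G_i)-x(G_*)\|/K\to0$, and with a pole whose real part tends to zero.

Extend $\bar g_k=\sum_jg_{k+jN_i}(G_i)$ to all $k\ge0$. It obeys a monic recurrence with bounded coefficients, and its entries $N_i-n,\dots,N_i-1$ tend to zero. Hence, for each fixed $k$,
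$$g_k(G_i)=\bar g_k-\bar g_{k+N_i}\to g_k(G_*).$$

Along a subsequence, $n_1$ poles converge and the others have real parts tending to $-\infty$. Write $G_i=B_i/(A_iD_i)$. Here the monic $A_i\to A_\infty$ carries the convergent poles, and $D_i=\prod(1-s/p)\to1$ carries the divergent poles $p$.

Apply to $g(G_i)$ the polynomial $\prod_p(z-e^p)$ in the forward shift, which removes the divergent modes. The result is
$$(\mathcal L_iB_i)_k=\frac1{2\pi\mathrm i}\oint\frac{B_i(s)}{A_i(s)D_i(s)}\prod_p(e^s-e^p)\,\frac{e^s-1}s\,e^{ks}\,ds,$$
where the contour is a fixed circle around the roots of $A_\infty$. This sequence converges termwise to $g_{k+n-n_1}(G_*)$. It obeys the recurrence given by the sampled roots of $A_i$. Since the exponential is injective on $|\operatorname{Im}s|\le\Omega$, passing to the limit shows that $A_*$ divides $A_\infty$. In particular, $n_1\ge m>\deg B_i$.

On polynomials of degree less than $n_1$, the linear maps $\mathcal L_i$, restricted to $0\le k<n_1$, converge to
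$$B\mapsto\big(g_{k+n-n_1}(B/A_\infty)\big)_{k<n_1}.$$
This map is invertible, because on the strip the exponential is injective and $(e^s-1)/s$ has no zeros. Hence $B_i\to B_*A_\infty/A_*$. But $\deg B_i\le n-r=\deg B_*$, so $A_\infty=A_*$. This contradicts the existence of a limiting pole on the imaginary axis. ∎

**Theorem 5.3.** In the setting of Section II, for every sufficiently small fixed $\varepsilon>0$ and all large $N$,
$$\sup_{G\in\mathcal C(\varepsilon)}\mathrm E\|x(\tilde G)-x(G)\|^2\le C,\qquad\text{whereas}\qquad c\,\ell\le\mathcal R_N(\varepsilon)\le C\ell .$$

*Proof.* Comparing the costs of $\tilde G$ and $G$ gives
$$\|x(\tilde G)-x(G)\|\le2\|P_\Lambda Z\|+1\le2W+1,$$
where $\Lambda$ lists the sampled poles of both systems. By (7) and (8), $\|x(G)-x(G_*)\|\le\varepsilon_1K/2$ for small $\varepsilon$.

By Lemma 3.1, the event $2W+1>\varepsilon_1K/2$ has probability at most $e^{-cN}$ and contributes $o(1)$ to every fixed moment. Off this event, Lemma 5.2 confines $\Lambda$ to $O(1)$ boxes. Lemma 3.1 then gives the first claim.

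Next, $\hat x$ is itself an indirect estimator. It satisfies $\|\hat x-x(G)\|\le2\|P_\Lambda Z\|\le2W$, where $\Lambda$ now lists the poles of $\hat x$ and the sampled poles of $G$. Off the same event, $\|\hat x-x(G_*)\|\le\varepsilon_1K$. We may take $\varepsilon_1$ so small that (3) then forces $\hat\Lambda$ to be admissible. Lemma 3.1 and the box count in Lemma 3.2 give
$$\sup_{G\in\mathcal C(\varepsilon)}\mathrm E\|\hat x-x(G)\|^4\le C\ell^2. \tag{10}$$
This proves the upper bound on $\mathcal R_N(\varepsilon)$. The lower bound is Theorem 5.1. ∎

*Remark 5.1.* The order $\ell$ is also attained by a CT model in $\mathcal G$. It suffices to take one whose response is nearest to $\hat x$, to within $1$.

### C. The exact constant

**Theorem 5.4.** In the setting of Section II, if $r=2$ or $r$ is odd, then
$$\mathcal R_N(N^{-1/3})=(\tfrac12+o(1))\,\ell .$$

*Proof.* Only the upper bound remains. Take $v$ and $\varsigma$ at $G_*$, and put $P=P_{\Lambda_*,\Lambda_*,0}$. Use the indirect estimator
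$$\check x=P\hat x+\varsigma\sqrt{\ell/2}\;v\,\mathbf 1\{\hat x\text{ has }d\text{ marginal poles}\}.$$

Consider any sequence of systems $G\in\mathcal C(N^{-1/3})$, and put $x_1=x(G^s)+Kc_GE(0)\in\mathcal M_{m+1}$. By (8), $x(G)=x_1+o(1)$. By (7), $\varsigma c_G>0$. By Taylor's formula, $\|x_1-Px_1\|\le CKN^{-2/3}=o(1)$.

By (10), the loss divided by $\ell$ is uniformly integrable. It therefore suffices to prove $\|\check x-x_1\|^2\le(\frac12+o_P(1))\ell$, and for this we may take $Y=x_1+Z$. As in the last proof, $\hat\Lambda$ is admissible with high probability, and $\|\hat x-x_1\|=O_P(\sqrt\ell)$.

Let $\Lambda_1$ list the poles of $x_1$, and put $P'=P_{\hat\Lambda,\Lambda_1,\Lambda_*,\Lambda_*}$. Comparing $\hat x$ with $x_1+\xi'$ from Lemma 3.2(ii) gives
$$\|P'(Y-\hat x)\|^2\le\|P'Z\|^2-(2q-2-o_P(1))\ell .$$
Since $\|PZ\|=O_P(1)$, Lemma 3.2(i) yields
$$\|P(\hat x-x_1)\|^2\le(2+o_P(1))\ell. \tag{11}$$
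If $\hat x$ has fewer than $d$ marginal poles, it yields $o_P(\ell)$ instead, which settles that case.

Suppose that $\hat x$ has $d$ marginal poles. By (3), its other poles $\hat\Lambda_0$ are within $O_P(\sqrt\ell/K)$ of the sampled poles of $G^s$. They are interior and have nonzero coefficients, so first-order optimality gives $P_{\hat\Lambda_0,\hat\Lambda_0}(Y-\hat x)=0$. This projection tends to $P_{\Lambda_*,\Lambda_*}$ in norm, and it maps $Z$ to a vector of size $O_P(1)$ by Lemma 3.1. Hence
$$\|P_{\Lambda_*,\Lambda_*}(\hat x-x_1)\|=o_P(\sqrt\ell).$$

Up to $o(1)$, the remaining unit direction in the range of $P$ is $v$. Let $w=\prod_jf_{\hat\lambda_j}^2$. As in Proposition 4.3, $\|w-v\|\le CR^{-4}$ and $\langle w,\hat x\rangle=0$. Therefore
$$\langle v,x_1-\hat x\rangle=\langle w,x_1\rangle+o_P(1)=Kc_G\prod_j|\hat\lambda_j|^2+o_P(1).$$
Together with (11), this places $\varsigma\langle v,x_1-\hat x\rangle$ in $[0,\sqrt{2\ell}]$, up to $o_P(\sqrt\ell)$. The estimator corrects by the midpoint of this interval, which leaves an error of at most $(1+o_P(1))\sqrt{\ell/2}$. ∎

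### D. An example

Take $n=r=3$ and
$$G(s)=\frac{b}{(s+p)(1+\tau s)^2},$$
with $(b,p)$ near $(1,1)$. Here $\gamma=e^{-2}$ and $c_G\sim-2\tau$. Adjust $(b,p)$ with $\tau$ as in (9). For any fixed $\beta<1$, the DT estimate and its cost then have asymptotically the same law throughout
$$0<\tau\le\beta e^2\sigma\sqrt{\frac{\log N}{2N}}.$$
Along this same family, the statistic $\langle v,Y-\mu\rangle$ determines $\tau$ to within $O_P(N^{-1/2})$.

*Remark 5.2.* The hard systems depend on $N$, and their lags tend to zero. There is thus no conflict with the pointwise efficiency proved in [1].

*Remark 5.3.* The lower bound concerns the global DT minimiser over the closed unit disc. It does not cover methods that return to the data, for instance to fit several orders or to compute the full observed Hessian. A known, fixed stability margin imposed on the DT fit would also remove the logarithm, by Lemma 3.1.

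## VI. Conclusions

For flat-spectrum periodic inputs and Gaussian noise, a relative degree enforced after the DT fit cannot in general replace one enforced during the fit. On the classes with fast lags studied here, direct least squares has bounded normalised risk. The best indirect estimator has risk of order $\log\log N$ for relative degree two, and $\log N$ for every higher relative degree. The information is already missing from the DT estimate and its cost, so no choice of weighting, projection or stabilisation restores it. The exact constant for even $r\ge4$ and the extension to other inputs remain open.
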